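# The number of tuning parameters needed for the oracle property in median regression with even convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Lasso attains the oracle property in median regression by giving each of the $p$ coefficients its own data-driven tuning parameter. We determine how far this number can be reduced when $p$ is fixed. The penalty may be any combination of $k$ nonrandom even convex functions with nonnegative data-driven multipliers. Under standard conditions, the oracle property can hold on every submodel if and only if $k\ge p$. For submodels of size at most $s<p$, the least possible $k$ is Dushnik's order dimension $N(p,s+1)$, and a linear program tuned by a BIC-type criterion attains it. We also find the cost of taking $k<p$, for selection consistent procedures with sign-invariant penalties and an asymptotically orthonormal design. The smallest worst-case normalized squared distance from the oracle estimator is of order $p\log(p/k)$. It equals $1$ when $k=p-1$ and is asymptotic to $2p\log(p/k)$ as $p/k\to\infty$.

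**Keywords** Median regression · Adaptive Lasso · Oracle property · Convex penalty · Lower bound · Order dimension

## 1 Introduction

Least absolute deviation (LAD) regression fits the linear model

$$Y_i=\beta_0^Tx_i+\epsilon_i,\qquad 1\le i\le n,\quad \beta_0\in\mathbb R^p,$$

by minimizing $L_n(\beta)=\sum_{i=1}^n|Y_i-\beta^Tx_i|$. When some coefficients vanish, one would like to identify them and to estimate the others as accurately as the LAD fit on the true submodel does. This is the oracle property of Fan and Li (2001).

The Lasso of Tibshirani (1996) lacks this property (Zou 2006). Xu and Ying (2010) obtain it in median regression by minimizing

$$L_n(\beta)+\sum_{j=1}^p\lambda_{nj}|\beta_j|,\tag{1}$$

with the $\lambda_{nj}$ computed from a preliminary fit; see also Zou (2006) and Wang et al. (2007). They motivate (1) by an informal argument that every coefficient needs a tuning parameter of its own. The failure of the Lasso does not establish this, since a few well-designed convex penalties might do the work of the $p$ terms in (1).

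The closest lower bounds concern least squares and compressed sensing. Bellec (2018) bounds the large-signal bias caused by a single seminorm penalty, and allows its multiplier to depend on the data. Celentano and Montanari (2022) establish a barrier for convex penalties when $p$ is proportional to $n$. Oymak et al. (2015), Mu et al. (2014) and Kliesch et al. (2019) treat combinations of several norms. Their bounds are governed by the smallest normalized value that one of the norms takes at the signal. They become trivial when some penalty nearly vanishes there, which is how (1) works. We know of no earlier bound on the number of penalties that the oracle property requires.

In this paper we consider all criteria of the form

$$L_n(\beta)+\sum_{l=1}^k\lambda_{nl}P_{nl}(\beta),\tag{2}$$

where the $P_{nl}$ are nonrandom, convex and even, and the $\lambda_{nl}\ge0$ depend on the data in any way. We keep the setting of Xu and Ying: $p$ is fixed, $n\to\infty$, and conditions (C.1)–(C.2) below hold. There are two main results.

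First, for any family of candidate submodels, the least $k$ that permits the oracle property equals a combinatorial dimension of the family. It does not depend on the design or the error law. For the family of all submodels it is $p$, so not even one term of (1) can be saved. For submodels of size at most $s$, it has order $\log\log p$ when $s\ge2$ is fixed, but exceeds $p-\sqrt p$ once $s\ge2\sqrt p$.

Second, we measure the loss incurred when $k<p$. Here we assume that the design is asymptotically orthonormal, that the penalties depend only on $|\beta_1|,\dots,|\beta_p|$, and that selection is consistent. We use the scale on which the oracle estimator has unit variance per coefficient. The best worst-case squared distance from that estimator is then of order $p\log(p/k)$ for all $1\le k<p$. Over submodels of size at most $s$, it is asymptotic to $2s\log(p/k)$ as $s/k\to\infty$. Both rates are attained by splitting the coefficients into $k$ groups that share Lasso weights.

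Section 2 defines the procedures and derives their limiting optimality conditions. Sections 3 and 4 prove the two results. Section 5 gives examples, one of which shows that evenness cannot be dropped.

## 2 Penalized $L_1$ estimators with $k$ tuning parameters

We assume the conditions of Xu and Ying (2010) throughout.

(C.1) The errors are independent and identically distributed with median zero. Near zero they have a continuous positive density $f$.

(C.2) The sequence $x_1,x_2,\dots$ is nonrandom, and $n^{-1}\sum_{i\le n}x_ix_i^T$ converges to a positive definite matrix $\Sigma$.

Write $[p]=\{1,\dots,p\}$, $e_j$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. For $A\subset[p]$, let $1_A=\sum_{j\in A}e_j$ and let $\mathbb R^A$ be the space of vectors vanishing outside $A$. The support of $\beta_0$ is denoted by $S$.

A *$k$-parameter procedure*, $k\ge1$, is a sequence of measurable minimizers $\hat\beta$ of (2), where:

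- each $P_{nl}:\mathbb R^p\to\mathbb R$ is nonrandom, convex and even, that is, $P_{nl}(-\beta)=P_{nl}(\beta)$;
- each $\lambda_{nl}$ is a nonnegative statistic.

The penalties may depend on $n$, the design and the error law. The responses enter the penalty only through the $k$ multipliers. Thus (1) has $k=p$, even if its weights are generated from a preliminary fit by one formula.

The procedure is *sign-invariant* if each $P_{nl}$ depends only on $|\beta_1|,\dots,|\beta_p|$. By convexity, it is then nondecreasing in each $|\beta_j|$. Weighted $L_1$, elastic net, group and sorted $L_1$ penalties are sign-invariant. Every seminorm is even.

A procedure is *selection consistent* at $\beta_0$ if $\hat\beta$ has support $S$ with probability tending to one. It has the *oracle property* at $\beta_0$ if, in addition,

$$\sqrt n(\hat\beta-\beta_0)_S\xrightarrow{d}N\big(0,\Sigma_{SS}^{-1}/\{4f(0)^2\}\big).$$

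The *oracle estimator* $\tilde\beta$ minimizes $L_n$ on $\mathbb R^S$. Put

$$\hat v=2f(0)\sqrt n(\hat\beta-\beta_0),\qquad \tilde v=2f(0)\sqrt n(\tilde\beta-\beta_0),\qquad W_n=n^{-1/2}\sum_{i=1}^nx_i\operatorname{sgn}(\epsilon_i),$$

$$H_n(v)=2f(0)\left\{L_n\Big(\beta_0+\frac{v}{2f(0)\sqrt n}\Big)-L_n(\beta_0)\right\}.$$

**Proposition 1** *We have $W_n\to N(0,\Sigma)$ in distribution, and the following statements hold.*

(a) *$H_n(v)=-W_n^Tv+v^T\Sigma v/2+o_p(1)$, uniformly on bounded sets.*

(b) *For all $A,\varepsilon>0$ there is an $R$ such that, for large $n$, with probability at least $1-\varepsilon$, $H_n(v)\ge A\|v\|$ whenever $\|v\|\ge R$.*

(c) *Every subgradient of $H_n$ at $v$ equals $-W_n+\Sigma v+o_p(1)$, uniformly on bounded sets.*

*Proof* Condition (C.2) implies $\max_{i\le n}\|x_i\|=o(\sqrt n)$. The normal limit and (a) are then the standard LAD expansion (Pollard 1991; Xu and Ying 2010, Proposition 1). For (b), apply (a) on a sphere of large radius $R$, and use convexity and $H_n(0)=0$.

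For (c), suppose that the remainder in (a) is at most $t^2$ in absolute value on $\|v\|\le R+1$, where $0<t\le1$. Let $\|v\|\le R$, let $h$ be a subgradient at $v$, and let $\|u\|=1$. Then

$$t\,h^Tu\le H_n(v+tu)-H_n(v)\le t(-W_n+\Sigma v)^Tu+t^2\|\Sigma\|/2+2t^2.$$

Hence $\|h+W_n-\Sigma v\|\le t(\|\Sigma\|/2+2)$, and $t$ can be taken arbitrarily small. □

Applying (b) and (c) to the true submodel gives $\tilde v_S=\Sigma_{SS}^{-1}W_{nS}+o_p(1)$. Our upper bounds use the next proposition.

**Proposition 2** *Let $\hat\beta$ minimize $L_n(\beta)+\sqrt n\sum_jw_{nj}|\beta_j|$, where the $w_{nj}\ge0$ may be random and $w_{nj}=O_p(1)$ for $j\in S$. Then $\hat v=O_p(1)$ and*

$$(W_n-\Sigma\hat v)_j=w_{nj}\zeta_{nj}+o_p(1),\qquad j\in[p],\tag{3}$$

*where $|\zeta_{nj}|\le1$, and $\zeta_{nj}=\operatorname{sgn}(\hat\beta_j)$ if $\hat\beta_j\ne0$.*

*Proof* Comparison with $\beta_0$ gives $H_n(\hat v)\le\|w_{nS}\|\,\|\hat v\|$, so $\hat v=O_p(1)$ by Proposition 1(b). The subgradient condition for a minimum and Proposition 1(c) give (3). □

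For the lower bounds we eliminate the multipliers by intersecting the sublevel sets of the penalties, as in the Pareto argument of Oymak et al. (2015). Define the convex set

$$K_n(b)=\{y:P_{nl}(y)\le P_{nl}(b)\text{ for }1\le l\le k\}.$$

**Proposition 3** *Consider a $k$-parameter procedure. Suppose that, along a subsequence, $(W_n,\hat v)\to(W,v)$ in distribution, and put $g=W-\Sigma v$. Let $y_n\to y$ be nonrandom vectors with $\Pr\{y_n\in K_n(\hat\beta)\}\to1$ along this subsequence. Then*

$$g^T(y-\beta_0)\le0\quad\text{almost surely}.$$

*Proof* Since the multipliers are nonnegative, $\hat\beta$ minimizes $L_n$ on $K_n(\hat\beta)$. When $y_n$ lies in this set, the derivative of $H_n$ at $\hat v$ in the direction $y_n-\hat\beta$ is therefore nonnegative. This derivative equals $h^T(y_n-\hat\beta)$ for some subgradient $h$. Proposition 1(c) and the consistency of $\hat\beta$ give $(W_n-\Sigma\hat v)^T(y-\beta_0)\le o_p(1)$. Now pass to the limit. □

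## 3 Oracle property

Let $\mathcal F$ be a family of subsets of $[p]$. Say that a collection of linear orders of $[p]$ *separates* $\mathcal F$ if, for every $S\in\mathcal F$ and $j\notin S$, one of the orders places $j$ above all elements of $S$. Let $d(\mathcal F)\ge1$ be the least number of orders that separate $\mathcal F$. Orders with $p$ different top elements separate every family, so $d(\mathcal F)\le p$.

### 3.1 Lower bound

Each penalty induces an order on the coordinates. We show that these orders must separate $\mathcal F$.

**Theorem 1** *Under* (C.1)–(C.2)*, suppose that a $k$-parameter procedure has the oracle property at every $\beta_0$ whose support belongs to $\mathcal F$. Then $k\ge d(\mathcal F)$.*

*Proof* For each nonempty $S\subset[p]$, with $s=|S|$, take as test vectors the elements of $\mathbb R^S$ whose nonzero coordinates are

$$(1,a,\dots,a^{s-1}),\qquad a=1,\dots,k(s-1)+1.$$

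Any $s$ of them are linearly independent. By continuity of matrix inversion, there are $c,\delta>0$, depending only on $p$ and $k$, with the following property. If $b_1,\dots,b_s\in\mathbb R^S$ lie within $\delta$ of $s$ distinct test vectors, then each $ce_i$, $i\in S$, lies in the convex hull of $\pm b_1,\dots,\pm b_s$. In that case, convexity and evenness give

$$P_{nl}(ce_i)\le\max_{a\le s}P_{nl}(b_a),\qquad i\in S.\tag{4}$$

Suppose that $k<d(\mathcal F)$. For each $n$ and $l$, order the indices $j$ by the value of $P_{nl}(ce_j)$, breaking ties arbitrarily. These orders do not separate $\mathcal F$. Hence there are a nonempty $S\in\mathcal F$ and a $j\notin S$ such that

$$P_{nl}(ce_j)\le\max_{i\in S}P_{nl}(ce_i),\qquad 1\le l\le k.\tag{5}$$

Call a test vector for $S$ *$l$-exceptional* if some $b\in\mathbb R^S$ within $\delta$ of it satisfies $P_{nl}(b)<P_{nl}(ce_j)$. By (4) and (5), at most $s-1$ test vectors are $l$-exceptional. So some test vector $\beta_0$ is exceptional for no $l$. There are finitely many possible triples $(S,j,\beta_0)$, and we pass to a subsequence on which the triple is constant.

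Take this $\beta_0$ as the true parameter. With probability tending to one, $\hat\beta$ lies in $\mathbb R^S$ and within $\delta$ of $\beta_0$, and then $\pm ce_j\in K_n(\hat\beta)$. Along a further subsequence $(W_n,\hat v)$ converges in distribution to some $(W,v)$, where

$$W\sim N(0,\Sigma),\qquad v_S\sim N(0,\Sigma_{SS}^{-1}),\qquad v_{S^c}=0.$$

Proposition 3 gives $c|g_j|\le g^T\beta_0$ almost surely. Since $Eg=0$, it follows that $g_j=0$, that is, $W_j=\Sigma_{jS}v_S$. Taking variances,

$$\Sigma_{jj}=\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj}.$$

This contradicts the positive definiteness of $\Sigma$. □

*Remark 1* The criterion (2) was used only to conclude that $\hat\beta$ minimizes $L_n$ on $K_n(\hat\beta)$. Theorem 1 and the lower bounds of Sect. 4 therefore also cover constraints $P_{nl}(\beta)\le t_l$ with data-driven $t_l$. They cover any data-driven nondecreasing function of $(P_{n1},\dots,P_{nk})$ used as a penalty, convex or not, when the criterion is minimized globally. They remain true if the tuning uses knowledge of $\beta_0$.

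### 3.2 Selection of tuning parameters

Weighted $L_1$ penalties attain the bound, and no preliminary estimate of the weights is needed. Take $k=d(\mathcal F)$ orders that separate $\mathcal F$. Let $\rho_l(j)\in[p]$ be the rank of $j$, counted from the bottom, in the $l$th order. Fix any sequence $M_n\to\infty$ with $M_n>1$. For $t\in\{0,\dots,p\}^k$, let $\hat\beta(t)$ minimize (2) with

$$P_{nl}(\beta)=\sum_{j=1}^pM_n^{\rho_l(j)}|\beta_j|,\qquad \lambda_{nl}=\sqrt n\,M_n^{-t_l-1/2}.\tag{6}$$

Each $\hat\beta(t)$ solves a linear program. Choose $\hat t$ to minimize

$$L_n\{\hat\beta(t)\}+\kappa_n\|\hat\beta(t)\|_0,\tag{7}$$

where $\|\cdot\|_0$ counts nonzero coordinates.

**Theorem 2** *Assume* (C.1)–(C.2)*, and let $\kappa_n\to\infty$ and $\kappa_n/\sqrt n\to0$ in probability. If the support of $\beta_0$ belongs to $\mathcal F$, then $\hat\beta=\hat\beta(\hat t)$ is selection consistent and $\sqrt n(\hat\beta-\tilde\beta)=o_p(1)$. Consequently, the least number of tuning parameters that permits the oracle property on $\mathcal F$ is exactly $d(\mathcal F)$.*

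*Proof* Put $t_l^*=\max_{i\in S}\rho_l(i)$, with $t_l^*=0$ if $S$ is empty. Let $v^*=2f(0)\sqrt n\{\hat\beta(t^*)-\beta_0\}$. In the notation of Proposition 2, the fit $\hat\beta(t^*)$ has weights

$$w_{nj}=\sum_{l=1}^kM_n^{\rho_l(j)-t_l^*-1/2}.$$

They are at most $kM_n^{-1/2}$ on $S$. By separation, they are at least $M_n^{1/2}$ outside $S$. The left side of (3) is $O_p(1)$, so $v^*_{S^c}=0$ with probability tending to one. The equations (3) for $j\in S$ then give $v^*=\tilde v+o_p(1)$.

Comparing (7) at $\hat t$ and $t^*$, and using Proposition 1(a), we obtain

$$H_n(\hat v)+2f(0)\kappa_n(\|\hat\beta\|_0-|S|)\le H_n(\tilde v)+o_p(1).\tag{8}$$

Since $H_n(\tilde v)\le0$, Proposition 1(b) gives $\|\hat v\|=O_p(\kappa_n)=o_p(\sqrt n)$. Thus $\hat\beta$ is consistent, and its support contains $S$ with probability tending to one.

Parts (a) and (b) also give $\min H_n=O_p(1)$. As $\kappa_n\to\infty$, (8) forces $\|\hat\beta\|_0\le|S|$ with probability tending to one. This proves selection consistency.

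Now (8) reads $H_n(\hat v)\le H_n(\tilde v)+o_p(1)$. Part (b) shows that $\hat v=O_p(1)$. Part (a), restricted to $\mathbb R^S$, then gives $(\hat v-\tilde v)^T\Sigma(\hat v-\tilde v)=o_p(1)$. The last assertion follows from Theorem 1. □

*Remark 2* The BIC of Xu and Ying (2010) is (7) with $\kappa_n=\hat\sigma(\log n)/2$ and $\hat\sigma=n^{-1}\min L_n$. It meets the hypothesis whenever $E|\epsilon_1|<\infty$, because $\min L_n=\sum_i|\epsilon_i|+O_p(1)$.

## 4 Distance from the oracle estimator

In this section $\Sigma=I$ and the procedures are sign-invariant. We measure the departure from the oracle estimator by

$$D(\beta_0)=\lim_{M\to\infty}\limsup_{n\to\infty}E\min\{M,\ 4f(0)^2n\|\hat\beta-\tilde\beta\|^2\}.$$

The truncation avoids moment assumptions. On this scale, the asymptotic mean squared error of $\tilde\beta$ is $|S|$.

For $1\le s\le p$, define

$$\Delta(p,s,k)=\inf\ \sup_{\|\beta_0\|_0\le s}D(\beta_0).$$

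The infimum is over sign-invariant $k$-parameter procedures that are selection consistent at every $\beta_0$ with $\|\beta_0\|_0\le s$. We write $\Delta(p,k)=\Delta(p,p,k)$ for the unrestricted problem. Our bounds hold for every design and error law satisfying (C.1)–(C.2) with $\Sigma=I$.

Let $\mu_r$ and $\nu_r$ be the first and second moments of the largest absolute value among $r$ independent standard normal variables. We use the standard facts that $\nu_1=1$, that $\nu_r\le C_0\log(2r)$ for a universal $C_0$, and that $\mu_r^2\sim\nu_r\sim2\log r$ as $r\to\infty$.

### 4.1 Shared Lasso weights

**Proposition 4** *For $k<p$, we have $\Delta(p,s,k)\le\min(s,p-k)\,\nu_{\lceil p/k\rceil-1}$.*

*Proof* Partition $[p]$ into nonempty groups $G_1,\dots,G_k$ of size at most $\lceil p/k\rceil$, and put $P_{nl}(\beta)=\sum_{j\in G_l}|\beta_j|$.

Let $\hat S$ be the set of coordinates at which the full LAD estimator exceeds $n^{-1/4}$ in absolute value. Then $\Pr(\hat S=S)\to1$. Let $\bar\beta$ be the LAD fit on $\hat S$, and put

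$$\hat W_j=\tfrac12\{L_n(\bar\beta-e_j/\sqrt n)-L_n(\bar\beta+e_j/\sqrt n)\}.$$

By Proposition 1(a), $\hat W_j=W_{nj}+o_p(1)$ for $j\notin S$. Fix $\eta>0$. Set $\lambda_{nl}=0$ if $G_l\subset\hat S$, and otherwise set

$$\lambda_{nl}=\sqrt n\Big(\eta+\max_{j\in G_l\setminus\hat S}|\hat W_j|\Big).$$

Proposition 2 applies. If $j\notin S$ and $\hat\beta_j\ne0$, then (3) gives $|W_{nj}|\ge|W_{nj}|+\eta+o_p(1)$. This event has probability tending to zero, so the procedure is selection consistent.

For $i\in S\cap G_l$, (3) gives $|\hat v_i-\tilde v_i|=\lambda_{nl}/\sqrt n+o_p(1)$. At most $\min(s,p-k)$ elements of $S$ share a group with an element of $S^c$. Each such group contains at most $\lceil p/k\rceil-1$ elements of $S^c$. Hence

$$D(\beta_0)\le\min(s,p-k)\big(\eta+\nu_{\lceil p/k\rceil-1}^{1/2}\big)^2.$$

Let $\eta\to0$. □

### 4.2 The cost of each omitted parameter

In the next two proofs we fix a procedure from the class defining $\Delta$, and denote its worst-case value of $D$ by $D^*$. We may assume $D^*<\infty$. Then $\hat v=O_p(1)$, so every subsequence has a further subsequence along which $(W_n,\hat v)$ converges in distribution. Since selection is consistent and $\tilde v_S=W_{nS}+o_p(1)$, the limit in Proposition 3 satisfies

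$$W\sim N(0,I),\qquad g_{S^c}=W_{S^c},\qquad E\|g_S\|^2\le D^*.\tag{9}$$

The first bound comes from two vectors with disjoint supports that no penalty distinguishes. We find them with the Borsuk–Ulam theorem, in the manner of lower bounds for nonlinear widths (DeVore et al. 1989).

**Proposition 5** *For $k<p$, we have $\Delta(p,k)\ge\max\{1,(p-k)/\pi\}$.*

*Proof* Let $X$ be the set of points of $[-1,1]^p$ with at least $p-k$ coordinates equal to $\pm1$. It is the $k$-skeleton of a contractible cell complex, so it is $(k-1)$-connected. There is therefore an odd continuous map from the $k$-sphere into $X$. It is built by induction on the dimension, extending over the upper hemisphere and then reflecting. By the Borsuk–Ulam theorem, every odd continuous map from the $k$-sphere to $\mathbb R^k$ has a zero. Hence so does every odd continuous map from $X$ to $\mathbb R^k$ (see Matoušek 2003, Sect. 5.3).

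Apply this to

$$z\mapsto\big(P_{nl}(z^+)-P_{nl}(z^-)\big)_{1\le l\le k},$$

where $z^+$ and $z^-$ are the coordinatewise positive and negative parts. Call the two parts of a zero $b_n$ and $y_n$, labelled so that $\|b_n\|\le\|y_n\|$. These vectors lie in $[0,1]^p$, have disjoint supports, and satisfy

$$P_{nl}(b_n)=P_{nl}(y_n)\ \text{ for all }l,\qquad \|y_n\|^2\ge(p-k)/2.$$

Pass to a subsequence on which the support $S$ of $b_n$ is constant, $b_n\to b$ and $y_n\to y$.

Fix $\eta>0$ and take $\beta_0=b+\eta1_S$. With probability tending to one, $|\hat\beta_j|\ge b_{nj}$ for all $j$. By monotonicity, $K_n(\hat\beta)$ then contains $y_n$ and all vectors obtained from it by changing signs. Proposition 3 and (9) give

$$\sum_jy_j|W_j|\le g^T\beta_0\le\|g_S\|(\|y\|+\eta\sqrt p).$$

The second moment of the left side is at least $\|y\|^2$. It is also at least $(2/\pi)(\sum_jy_j)^2\ge(2/\pi)\|y\|^4$. Letting $\eta\to0$, we obtain

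$$D^*\ge\max\{1,(2/\pi)\|y\|^2\}\ge\max\{1,(p-k)/\pi\}.\qquad\square$$

### 4.3 The logarithmic factor

The second bound exchanges some true variables for the null variables with the largest scores. We show that a nearly balanced partial exchange increases none of the $k$ penalties. The entropy step is the one used by Impagliazzo et al. (2014) to prove Chang's inequality.

**Proposition 6** *Let $m,q,r$ be positive integers with $mq\le s$ and $m(q+r)\le p$. Put $\tau=\sqrt{2k/m}$. Then*

$$\Delta(p,s,k)^{1/2}\ge\sqrt{mq}\ \frac{\mu_r-\tau\sqrt{\nu_r}}{1+\tau}.$$

*Proof* **Step 1: a random support.** Take disjoint blocks $G_1,\dots,G_m\subset[p]$ of size $q+r$. Let $\mathcal S$ be the family of sets formed by choosing $q$ elements from each block. Pass to a subsequence on which, for all $l$ and all $A,A'\in\mathcal S$, the truth of $P_{nl}(1_A)\le P_{nl}(1_{A'})$ does not depend on $n$. Write $A\preceq_lA'$ when it holds.

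Fix $\eta>0$. Along a further subsequence, for every $S\in\mathcal S$ there is a limit $(W,g)$ satisfying (9) under $\beta_0=(1+\eta)1_S$. Draw $S$ uniformly from $\mathcal S$, and then draw $(W,g)$ from the corresponding limit law. The law of $W$ is the same for every $S$, so $W$ is independent of $S$.

Given $(S,W,g)$, choose $J_a$ uniformly from $S\cap G_a$, independently for $a=1,\dots,m$. Let $J_a'$ maximize $|W_j|$ over $j\in G_a\setminus S$, and put $Z_a=|W_{J_a'}|$. Then

$$EZ_a=\mu_r,\qquad EZ_a^2=\nu_r,\qquad E\sum_{a=1}^mg_{J_a}^2\le D^*/q.\tag{10}$$

**Step 2: the entropy bound.** Put $B=S\setminus\{J_1,\dots,J_m\}$. Let $\mathcal Q$ consist of the $2^m$ sets obtained by adding to $B$ one element from each pair $\{J_a,J_a'\}$.

Given $S$ and $J_1,\dots,J_m$, the $J_a'$ are independent and uniform on the sets $G_a\setminus S$. Interchanging $J_a$ and $J_a'$ in any block therefore preserves the joint law of $B$ and the ordered pairs. It follows that, given $\mathcal Q$, the set $S$ is uniform on $\mathcal Q$.

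Define

$$\mathcal Q_l=\{A\in\mathcal Q:A\preceq_lS\},\qquad h_l=\log(2^m/|\mathcal Q_l|).$$

If $S$ is the $i$th member of a list of $\mathcal Q$ in $\preceq_l$-increasing order, then $|\mathcal Q_l|\ge i$. Hence

$$Eh_l\le2^{-m}\sum_{i=1}^{2^m}\log(2^m/i)\le1.$$

Let $(1+u_{la})/2$ be the proportion of sets in $\mathcal Q_l$ that contain $J_a$. A Bernoulli variable with mean $(1+u)/2$ has entropy at most $\log2-u^2/2$. Subadditivity of entropy, applied to the uniform law on $\mathcal Q_l$, thus gives $\sum_au_{la}^2\le2h_l$. With $u_a=\max_l|u_{la}|\in[0,1]$, we conclude that

$$E\sum_{a=1}^mu_a^2\le2k.\tag{11}$$

**Step 3: the exchange.** Define

$$y=1_B+\sum_{a=1}^m\frac{1-u_a}{2}\big\{e_{J_a}+\operatorname{sgn}(W_{J_a'})e_{J_a'}\big\}.$$

For each $l$, the coordinates of $y$ are bounded in absolute value by those of the average of $1_A$ over $A\in\mathcal Q_l$. Monotonicity and convexity give $P_{nl}(y)\le P_{nl}(1_S)$ for all $l$ and all $n$ in the subsequence.

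For fixed $S$, we have $K_n(1_S)\subset K_n(\hat\beta)$ with probability tending to one. Moreover, $y$ has only finitely many possible values. Proposition 3 applies to each of them, so $g^T(y-\beta_0)\le0$ almost surely. By (9), this says that

$$\sum_{a=1}^m(1-u_a)Z_a\le\sum_{a=1}^m(1+u_a)g_{J_a}+2\eta\sum_{i\in S}g_i.$$

Take expectations, and use the Cauchy–Schwarz inequality with (10) and (11):

$$m\mu_r-\sqrt{2km\nu_r}\le(\sqrt m+\sqrt{2k})\sqrt{D^*/q}+2\eta\sqrt{pD^*}.$$

The result follows on letting $\eta\to0$. □

### 4.4 The optimal distance

We can now combine the three bounds.

**Theorem 3** *Assume* (C.1)–(C.2) *with $\Sigma=I$, and let $1\le k<p$. For sign-invariant, selection consistent procedures, the following statements hold.*

(a) *If $k\ge p/2$, then $\max\{1,(p-k)/\pi\}\le\Delta(p,k)\le p-k$. In particular, $\Delta(p,p-1)=1$.*

(b) *As $s/k\to\infty$, uniformly in $p\ge s$,*

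$$\Delta(p,s,k)=\{2+o(1)\}\,s\log(p/k).$$

(c) *There are universal constants $c_1,c_2>0$ such that*

$$c_1\,p\log(p/k)\le\Delta(p,k)\le c_2\,p\log(p/k).$$

*Proof* Part (a) follows from Propositions 4 and 5, since $\lceil p/k\rceil=2$ and $\nu_1=1$.

In (b) we have $p/k\to\infty$, so Proposition 4 gives the upper bound. For the lower bound, fix an integer $A>2$ and apply Proposition 6 with

$$m=Ak,\qquad q=\left\lfloor\frac{(1-1/A)s}{m}\right\rfloor,\qquad r=\left\lfloor\frac{p}{Am}\right\rfloor.$$

These values are admissible when $s/k$ is large. They satisfy $mq\sim(1-1/A)s$ and $\log r\sim\log(p/k)$. Therefore

$$\liminf\frac{\Delta(p,s,k)}{2s\log(p/k)}\ge\Big(1-\frac1A\Big)\left(\frac{1-\sqrt{2/A}}{1+\sqrt{2/A}}\right)^2.$$

Let $A\to\infty$.

For (c), Proposition 4 and the inequality $p-k\le p\log(p/k)$ give

$$\Delta(p,k)\le C_0(p-k)\log(2p/k)\le2C_0\,p\log(p/k).$$

By (b) with $s=p$, there is a universal $K$ such that $\Delta(p,k)\ge p\log(p/k)$ whenever $p/k\ge K$. If $p/k<K$, then $p\log(p/k)\le K(p-k)$, and Proposition 5 supplies the lower bound. □

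## 5 Examples

### 5.1 All submodels

Suppose that $\mathcal F$ contains every set of size $p-1$. To separate $j$ from $[p]\setminus\{j\}$, some order must have $j$ at the top. Hence $d(\mathcal F)=p$. The estimator of Xu and Ying thus uses the smallest possible number of tuning parameters, for every design and error law satisfying (C.1)–(C.2).

### 5.2 Submodels of bounded size

Let $\mathcal F$ consist of all sets of size at most $s$, where $1\le s<p$. Then $d(\mathcal F)$ is the number $N(p,s+1)$ introduced by Dushnik (1950). For $s\ge2$, it is the order dimension of the inclusion order on sets of size $1$ and $s$. The known values, reviewed by Chan and Jedwab (2017), translate as follows.

| Model size | Least number of tuning parameters | Source of the value |
|---|---|---|
| $s=1$ | $2$ | an order and its reverse |
| fixed $s\ge2$, large $p$ | of order $\log\log p$ | Spencer (1971) |
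| any $s<p$ | at most $(s+1)^2[1+\log\{p/(s+1)\}]$ | Füredi and Kahn (1986) |
| $2\sqrt p\le s<p$ | more than $p-\sqrt p$ | Dushnik (1950) |

For large $p$, even the knowledge that only about $2\sqrt p$ coefficients are nonzero saves fewer than $\sqrt p$ tuning parameters.

### 5.3 Hierarchical submodels

Give $[p]$ a partial order, and let $\mathcal F$ consist of the downward closed sets. A variable may then enter only together with its predecessors. In this case $d(\mathcal F)$ is the size $w$ of a largest antichain.

Indeed, if $j$ belongs to an antichain, the downward closure of the other members omits $j$. Some linear order must therefore place $j$ above the other members, so $d(\mathcal F)\ge w$. Conversely, the theorem of Dilworth (1950) partitions $[p]$ into $w$ chains. For each chain, take a linear order that lists this chain at the top, in increasing order. These $w$ orders separate $\mathcal F$. In particular, one tuning parameter suffices for nested models.

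### 5.4 Penalties that are not even

Without evenness, two convex penalties suffice for every $p$, because a multiplier can encode an entire estimate.

Let $\mathcal Z=n^{-1}\mathbb Z^p\cap[-n,n]^p$. Choose a linear form $\ell$ that is injective on $\mathcal Z$, and put $C=\max_{\mathcal Z}|\ell|$. Choose $\delta>0$ such that $\delta\|z-z'\|_1\le\{\ell(z)-\ell(z')\}^2$ for all $z,z'\in\mathcal Z$. The convex function

$$Q(\beta)=\max_{z\in\mathcal Z}\big\{2\ell(z)\ell(\beta)-\ell(z)^2+\delta\|\beta-z\|_1\big\}$$

satisfies $Q(z)=\ell(z)^2$ on $\mathcal Z$. Hence $Q(\beta)-2\ell(z)\ell(\beta)$ exceeds its value at $\beta=z$ by at least $\delta\|\beta-z\|_1$.

Take $P_{n1}=Q+2C\ell$ and $P_{n2}=-\ell$, with

$$\lambda_{n1}>\delta^{-1}\sum_{i\le n}\|x_i\|_\infty,\qquad\lambda_{n2}=2\lambda_{n1}\{C+\ell(z)\}\ge0.$$

Then $z$ is the unique minimizer of (2). Choosing $z$ as a grid point nearest to an estimator with the oracle property preserves that property.

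## 6 Discussion

Among even convex penalties, one tuning parameter per coefficient is necessary as well as sufficient for the oracle property on all submodels. For sign-invariant penalties and orthonormal limiting designs, shared Lasso weights are optimal in order for every $k<p$, and optimal in the leading constant when $k=o(p)$.

The oracle property is a pointwise notion, and it can describe finite samples poorly (Pötscher and Schneider 2009). This makes the lower bounds stronger, since they exclude even pointwise success. The upper bounds carry no uniformity in $\beta_0$. The construction (6) also uses widely varying weights and a large grid, and its purpose is to show that Theorem 1 is exact.

We have not extended Theorem 3 to correlated designs, or to even penalties that are not sign-invariant, such as the fused Lasso. Theorem 1 does cover both cases. For $p/2\le k\le p-2$, our bounds on $\Delta(p,k)$ differ by a factor of at most $\pi$, and we do not know its exact value.
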